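# Maximin Limits of Block-Wise Hotelling Testing for High-Dimensional Mean Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Several tests for the equality of two high-dimensional mean vectors, including the Block Independent Likelihood Ratio Test (BILT), split the variables into $K$ blocks of size $b$ and combine the block-wise Hotelling statistics. We determine how far such tests can be improved for Gaussian data with independent blocks, unknown block covariances and total sample size $N\ge b+2$. Our first result concerns the alternative that at least $s$ blocks have noncentrality at least $\lambda$. If $b\ge2$ and $K\ge2$, then no test based on the Hotelling statistics is maximin, at any level or sample size. With the other quantities fixed, the unavoidable loss has exact order $N^{-2}$. We then fix $N$, let $K\to\infty$, and consider local alternatives with uniformly bounded noncentralities. We find the limiting worst-case power of BILT, of the best Hotelling-based test, and of the best test overall. For $b\ge2$ these three limits are strictly ordered. The last limit extends to dependent blocks under a spectral bound, provided the level is below one half and the limiting power is above one half.

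## 1 Introduction

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, where $\Sigma$ is unknown, and put $N=n_1+n_2$. We study the problem of testing
$$H_0:\mu_1=\mu_2\qquad\text{vs.}\qquad H_1:\mu_1\ne\mu_2 .$$

Hotelling's $T^2$ is undefined when $p>N-2$, but it can still be computed on small groups of variables. This is the basis of the composite $T^2$ test (Feng et al., 2017), the diagonal likelihood ratio test (DLRT; Hu et al., 2019) and the pairwise Hotelling method (Hu et al., 2020). Shin et al. (2026) proposed BILT, which adds log-transformed Hotelling statistics over $K$ blocks of size $b$. They derived its null limit for fixed $N$, and its power under bounded local alternatives as $N$ and $K$ grow. They did not give a bound on the power of other tests.

Such a test can lose power in two ways. It may combine the Hotelling statistics poorly, or the reduction to these statistics may itself be costly. The literature on combining $F$ tests, such as Marden (1982), takes the reduction as given. For one block there are good reasons to do so. Hotelling's test is admissible Bayes (Kiefer and Schwartz, 1965) and locally minimax (Giri and Kiefer, 1964). For a block of size two it is exactly maximin (Giri et al., 1963; Šalaevskiĭ, 1971).

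The Hunt–Stein theorem does not justify the reduction, because the general linear group is not amenable. Stein's counterexample for this group concerns a hypothesis on covariance matrices (Eaton, 1989, Example 6.5). The role of the triangular subgroup in Hotelling's problem has recently been revisited for e-values (Pérez-Ortiz et al., 2024; Lindon, 2026). In another direction, Wang (2027) found a maximin loss for a class of quadratic-form tests under spiked covariances with growing $N$. To our knowledge, it has not been determined whether block-wise Hotelling statistics suffice for maximin testing.

We show that they do not, even when the blocks are independent. The contributions are as follows.

- **A finite-sample loss.** Let the blocks be independent, with $b\ge2$ and $K\ge2$. Against the alternative that at least $s$ blocks have noncentrality at least $\lambda$, no Hotelling-based test is maximin. For fixed $b,K,s,\lambda$ and level, the loss of the best such test lies between two positive multiples of $N^{-2}$ (Theorem 1).

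- **A sharp bound for all tests.** For fixed $N$, $K\to\infty$ and noncentralities bounded by $M$, we bound the worst-case power of every test. We construct a test attaining the bound for independent blocks. For dependent blocks satisfying a spectral bound, it is attained when the level is below one half and the limiting power is above one half (Theorem 2).

- **The efficiency of BILT.** In the same regime with independent blocks, BILT is strictly worse than the best Hotelling-based test, which for $b\ge2$ is strictly worse than the best test. For fixed $N\ge b+6$ and large $M$, BILT needs a total noncentrality larger than necessary by a factor of order $M/\log M$ (Theorem 3).

**Outline.** Section 2 reviews BILT and defines maximin power. Section 3 states the results, Section 4 evaluates the bounds numerically, and Section 5 concludes. The proofs are in Appendices A–D.

## 2 Preliminary

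Let $p=Kb$, with the partition into blocks given. Throughout,
$$n=N-1,\qquad \nu=n-b\ge1 .$$
Let $\Sigma_{kk}$ be the covariance matrix of block $k$, and let $\Sigma^{\mathrm w}=\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{KK})$ be the working covariance matrix. Write $\delta=\sqrt{n_1n_2/N}\,(\mu_1-\mu_2)$ and
$$\Delta_k=\delta_k^\top\Sigma_{kk}^{-1}\delta_k,\qquad \Delta=(\Delta_1,\dots,\Delta_K),\qquad \Lambda=\sum_{k=1}^K\Delta_k .$$

With $S_k$ the pooled sample covariance matrix of block $k$, its Hotelling statistic and the corresponding beta statistic are
$$A_{N,k}=\frac{n_1n_2}{N}(\bar X_k-\bar Y_k)^\top S_k^{-1}(\bar X_k-\bar Y_k),\qquad B_k=\frac{A_{N,k}}{N-2+A_{N,k}} .$$
If $\Delta_k=\lambda$, then $B_k$ has the mixture representation
$$B_k\mid J\sim\operatorname{Beta}(b/2+J,\ \nu/2),\qquad J\sim\operatorname{Poisson}(\lambda/2).\tag{1}$$
Its density relative to its null law is therefore
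$$L_\lambda(B)=e^{-\lambda/2}\,{}_1F_1(n/2;\,b/2;\,\lambda B/2).$$

The BILT statistic is $T_{\mathrm{BILT}}=\sum_kU_k$, where $U_k=-N\log(1-B_k)$. DLRT is the case $b=1$. By Lemma 1 of Shin et al. (2026), the null variance of $U_k$ is
$$\tau^2=N^2\{\Psi'(\nu/2)-\Psi'(n/2)\},$$
where $\Psi$ is the digamma function.

Their Theorem 4 assumes $\max_k\Delta_k\le M$, $K=o(N^2)$, and stationarity and mixing of $\{U_k\}$. For independent blocks it gives the asymptotic power $1-\Phi\{z_q-\Lambda/(\tau\sqrt K)\}$, where $z_q$ is the upper $q$-quantile of the standard normal law. The signal is printed there as $\Delta^\top\Delta$, but the quantity in the proof is $\Lambda$. Following that theorem, we take BILT to reject for large $T_{\mathrm{BILT}}$. We use its exact level-$q$ critical value under independence.

For a positive integer $\kappa$, define
$$\mathcal S_\kappa=\{\Sigma\succ0:\ \Sigma\preceq\kappa\Sigma^{\mathrm w}\}.$$
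The class $\mathcal S_1$ consists of the block-diagonal covariance matrices. The class $\mathcal S_\kappa$ contains every $\Sigma$ with condition number at most $\kappa$.

Fix $q\in(0,1)$. The *maximin power* against a set $\mathcal A$ of noncentrality vectors is
$$\beta^*_\kappa(\mathcal A)=\sup_\phi\ \inf\{\mathbb E\phi:\ \Sigma\in\mathcal S_\kappa,\ \Delta\in\mathcal A\}.$$
The supremum is over all randomized tests with $\mathbb E\phi\le q$ whenever $\mu_1=\mu_2$ and $\Sigma\in\mathcal S_\kappa$. We write $\beta^*=\beta_1^*$.

A test is *Hotelling-based* if it depends on the data only through $(A_{N,1},\dots,A_{N,K})$. This class includes BILT with the kernel variance estimator of Shin et al. (2026). We write $\beta^T(\mathcal A)$ for the maximin power among Hotelling-based tests when $\kappa=1$.

## 3 Method

### 3.1 Step-down statistics

We use the step-down decomposition of Roy (1958). Let $B_{k,i}$ and $\Delta_{k,i}$ be the versions of $B_k$ and $\Delta_k$ computed from the first $i$ variables of block $k$, with $B_{k,0}=\Delta_{k,0}=0$. Define $r^{(k)},u^{(k)}\in[0,\infty)^b$ by
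$$r^{(k)}_i=B_{k,i}-B_{k,i-1},\qquad u^{(k)}_i=\Delta_{k,i}-\Delta_{k,i-1}.$$
For such vectors, $|\cdot|$ denotes the sum of the coordinates. Thus $|r^{(k)}|=B_k$ and $|u^{(k)}|=\Delta_k$. We omit the index $k$ when discussing one block.

The following density is classical (Giri et al., 1963). Appendix A includes a short derivation.

**Lemma 1.** *Under $H_0$, the vector $(r,1-|r|)$ has the Dirichlet law with parameters $(1/2,\dots,1/2,\nu/2)$. In general, the density of $r$ relative to this null law $P_0$ is*
$$f_u(r)=\prod_{i=1}^b\exp\Big\{-\frac{u_i}2\Big(1-\sum_{j<i}r_j\Big)\Big\}\;{}_1F_1\Big(\frac{n-i+1}2;\frac12;\frac{u_ir_i}2\Big).\tag{2}$$
*Moreover, $\mathbb E_0[f_u(r)\mid B]=L_{|u|}(B)$, where $B=|r|$.*

We use the Hunt–Stein theorem in the following form (Lehmann and Romano, 2005, Section 8.5; Bondar and Milnes, 1981). If a dominated testing problem on a Euclidean space is invariant under a continuous action of a solvable Lie group, then every test can be replaced by an invariant test with no larger size and no smaller worst-case power.

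For $\kappa=1$, apply this to the group generated by common translations and nonsingular lower triangular transformations of each block. After reduction by sufficiency, the maximal invariant is $(r^{(1)},\dots,r^{(K)})$. Hence $\beta^*(\mathcal A)$ is the maximin power in the experiment
$$r^{(k)}\sim f_{u^{(k)}}\,dP_0,\qquad k=1,\dots,K,\quad\text{independently}.\tag{3}$$

The next lemma is the source of the strict inequalities between $\beta^T$ and $\beta^*$. It implies that a prior carried by finitely many positive noncentralities cannot make the step-down likelihood ratio a function of Hotelling's statistic.

**Lemma 2.** *Let $b\ge2$. Let $\pi$ be a nonzero finite measure on $[0,\infty)^b$ under which $|u|$ takes finitely many values, all positive. Then*
$$r\longmapsto\int\{f_u(r)-L_{|u|}(|r|)\}\,\pi(du)$$
*is not an affine function on any nonempty open set.*

### 3.2 Maximin power in finite samples

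For $1\le s\le K$ and $\lambda>0$, let
$$\mathcal A(s,\lambda)=\{\Delta:\ \Delta_k\ge\lambda\text{ for at least }s\text{ values of }k\}.$$
The case $s=1$ describes a signal in an unknown block. The case $s=K$ includes equal noncentralities, which is what stationarity of $\{U_k\}$ requires.

**Theorem 1.** *Let $b\ge2$, $K\ge2$, $1\le s\le K$, $\lambda>0$ and $0<q<1$. There are constants $0<c\le C<\infty$, depending only on these five quantities, such that for every $N\ge b+2$,*
$$\frac c{N^2}\ \le\ \beta^*\{\mathcal A(s,\lambda)\}-\beta^T\{\mathcal A(s,\lambda)\}\ \le\ \frac C{N^2}.$$
*In particular, with independent blocks, no Hotelling-based test is maximin against $\mathcal A(s,\lambda)$.*

The proof is given in Appendix B.

**Remark 1.** Neither $b\ge2$ nor $K\ge2$ can be dropped. If $b=1$, then $r^{(k)}=B_k$, and (3) gives $\beta^*=\beta^T$. If $K=1$ and $b=2$, Hotelling's test is maximin by the results cited in Section 1.

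The number of blocks matters for the following reason. With one block, a least favourable likelihood ratio must match $L_\lambda$ only at the critical value of $B$. With two blocks, the critical value of $B_1$ moves with $B_2$. The match is then required on an interval, which Lemma 2 excludes.

### 3.3 Asymptotic maximin power

We now fix $N$ and let $K\to\infty$. For $\rho,M\in(0,\infty)$, consider the local alternatives
$$\mathcal L_K=\Big\{\Delta:\ \Lambda\ge\rho\sqrt K,\ \ \max_k\Delta_k\le M\Big\}.$$
This retains the boundedness condition of Shin et al. (2026) and does not impose stationarity.

For $0<\lambda\le M$ and $w\in[0,1]^b$ with $|w|=1$, put
$$h_{\lambda,w}(r)=\frac{f_{\lambda w}(r)-1}\lambda,\qquad \bar h_\lambda(B)=\frac{L_\lambda(B)-1}\lambda .$$
Extend both definitions to $\lambda=0$ by continuity. These functions are jointly continuous and uniformly bounded on the closed simplex, and they have null mean zero.

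Let $\mathcal C$ and $\bar{\mathcal C}$ be the sets of probability mixtures of the $h_{\lambda,w}$ and of the $\bar h_\lambda$, respectively. Both sets are convex and compact in $L^2(P_0)$. Let $h^*$ and $\bar h^*$ be their elements of smallest norm, and define
$$I=\|h^*\|^2,\qquad I_T=\|\bar h^*\|^2 .$$
These constants depend only on $(N,b,M)$. They are positive, as shown in Appendix C. Minimizing a Hilbert norm over priors is the method of Ingster and Suslina (2003), applied here to (3).

**Theorem 2.** *Fix $b\ge1$, $N\ge b+2$, $\rho$, $M$, $q$ and a positive integer $\kappa$. Then*
$$\limsup_{K\to\infty}\beta^*_\kappa(\mathcal L_K)\le1-\Phi\big(z_q-\rho\sqrt{I/\kappa}\big).\tag{4}$$
*Suppose further that either $\kappa=1$ or $0<z_q<\rho\sqrt{I/\kappa}$. Then the test that rejects when*
$$\sum_{k=1}^Kh^*(r^{(k)})>z_q\sqrt{\kappa KI}\tag{5}$$
*has size at most $q+o(1)$ over $\mathcal S_\kappa$. Its worst-case power and $\beta^*_\kappa(\mathcal L_K)$ both converge to the right side of (4).*

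The proof is given in Appendix C. The test (5) uses $M$ and $\kappa$, but not $\rho$.

### 3.4 Asymptotic efficiency of BILT

With $J\sim\operatorname{Poisson}(\lambda/2)$, define
$$m(\lambda)=N\,\mathbb E\{\Psi(n/2+J)-\Psi(n/2)\},\qquad I_{\mathrm{BILT}}=\Big\{\frac{m(M)}{M\tau}\Big\}^2 .$$

**Theorem 3.** *Let the blocks be independent, and fix $b\ge1$, $N\ge b+2$, $\rho$, $M$ and $q$.*

*(i) As $K\to\infty$,*
$$\beta^T(\mathcal L_K)\to1-\Phi\big(z_q-\rho\sqrt{I_T}\big).$$
*The worst-case power of BILT over $\mathcal L_K$ converges to $1-\Phi(z_q-\rho\sqrt{I_{\mathrm{BILT}}})$.*

*(ii) If $b\ge2$, then $I_{\mathrm{BILT}}<I_T<I$. If $b=1$, then $I_{\mathrm{BILT}}<I_T=I$.*

*(iii) If $N\ge b+6$, then*
$$\frac{N-b-5}{2b(N-3)}\le I_T\le I\le\frac{N-b-1}{2b(N+1)}.\tag{6}$$
*For fixed $b$ and $N\ge b+6$, the ratio $I/I_{\mathrm{BILT}}$ has order $(M/\log M)^2$ as $M\to\infty$. For fixed $b$ and $M$,*
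$$I_{\mathrm{BILT}}/I=1-M/N+O(N^{-2})\qquad\text{as }N\to\infty .$$

The proof is given in Appendix D.

**Remark 2.** The two sources of loss have different sizes. By (6), for $N\ge b+6$ and every $M$,
$$\frac{I_T}{I}\ge1-\frac{4(b+2)}{(N-b-1)(N-3)} .$$
For fixed $b$, reducing to Hotelling statistics therefore costs at most order $N^{-2}$ in efficiency. Combining them as BILT does costs about $M/N$ when $N$ is large. When $N$ is fixed and $M$ grows, the efficiency of BILT tends to zero.

## 4 Numerical Study

We evaluate the bounds for $b=2$, the default recommended by Shin et al. (2026). No simulation is involved. Here $\tau=2N/\nu$, and for even $M$, inequality (D.2) below gives
$$\sqrt{I_{\mathrm{BILT}}}\le\frac\nu M\sum_{j=0}^{M/2-1}\frac1{n+2j}.$$
Table 1 combines this inequality with (6).

**Table 1.** Limiting worst-case power with independent blocks, $b=2$, $q=0.05$, $\rho=6$ and $M=20$. Bounds are rounded outward.

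| $N$ | BILT | Best Hotelling-based test | Best test |
|---|---|---|---|
| 10 | $\le0.371$ | $\ge0.625$ | $\le0.773$ |
| 20 | $\le0.603$ | $\ge0.836$ | $\le0.855$ |
| 100 | $\le0.855$ | $\ge0.901$ | $\le0.903$ |

With ten observations per group, $M=20$ allows a Mahalanobis distance of at most two between the population means in each block. In this case a better combination of the Hotelling statistics raises the guaranteed power by more than $0.23$. Using the rest of the data raises it further, but by less than $0.02$.

## 5 Conclusion

For independent blocks of size at least two, block-wise Hotelling statistics do not suffice for maximin testing against either family of alternatives studied here. The failure begins with two blocks, and against $\mathcal A(s,\lambda)$ its exact order is $N^{-2}$. For bounded local alternatives at fixed sample size, Theorems 2 and 3 determine how much worst-case power can be added to BILT.

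Several questions remain. The constants $I$ and $I_T$ are values of convex programs, and we have no closed form for them. The comparison with Hotelling-based tests is proved only for independent blocks. For $\kappa\ge2$, we have not shown that (4) is sharp outside the range stated in Theorem 2.

## References

Bondar, J. V. and P. Milnes (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57, 103–128.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

Chen, W.-K., N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 643–689.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics.

Feng, L., C. Zou, Z. Wang and L. Zhu (2017). Composite $T^2$ test for high-dimensional data. *Statist. Sinica* 27, 1419–1436.

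Giri, N. and J. Kiefer (1964). Local and asymptotic minimax properties of multivariate tests. *Ann. Math. Statist.* 35, 21–35.

Giri, N., J. Kiefer and C. Stein (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.* 34, 1524–1535.

Hu, Z., T. Tong and M. G. Genton (2019). Diagonal likelihood ratio test for equality of mean vectors in high-dimensional data. *Biometrics* 75, 256–267.

Hu, Z., T. Tong and M. G. Genton (2020). A pairwise Hotelling method for testing high-dimensional mean vectors. arXiv:2003.04636.

Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kiefer, J. and R. Schwartz (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* 36, 747–770.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

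Lindon, M. (2026). Anytime-valid inference in linear models with clustered outcomes: exact multivariate tests and cluster-robust confidence sequences. arXiv:2610.25613.

Marden, J. I. (1982). Combining independent noncentral chi squared or $F$ tests. *Ann. Statist.* 10, 266–277.

Pérez-Ortiz, M. F., T. Lardy, R. de Heide and P. Grünwald (2024). E-statistics, group invariance and anytime-valid testing. *Ann. Statist.* 52, 1410–1432.

Roy, J. (1958). Step-down procedure in multivariate analysis. *Ann. Math. Statist.* 29, 1177–1187.

Šalaevskiĭ, O. V. (1971). Minimax character of Hotelling's $T^2$ test. I. In *Investigations in Classical Problems of Probability Theory and Mathematical Statistics*. Consultants Bureau.

Shin, M., K. Seo, S. H. Lee and J. Lim (2026). Block-independent likelihood ratio testing for high-dimensional mean vectors with applications to matrix-variate data. arXiv:2605.21848.

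Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Form the $n\times p$ matrix whose first row is $\sqrt{n_1n_2/N}\,(\bar X-\bar Y)^\top$ and whose other rows are orthonormal residual contrasts. Let $e_1$ denote the first coordinate vector. By the Sherman–Morrison formula, $B_{k,i}$ is the squared length of the projection of $e_1\in\mathbb R^n$ on the span of the first $i$ columns of block $k$.

Write $\Sigma_{kk}=C_kC_k^\top$ with $C_k$ lower triangular. Multiplying the block on the right by $C_k^{-\top}$ preserves these spans and turns the block into
$$\xi_k+e_1\theta_k^\top,\qquad \theta_k=C_k^{-1}\delta_k,\qquad \theta_{k,i}^2=u_i^{(k)}.\tag{A.1}$$
Here $\xi_k$ is an $n\times b$ standard Gaussian matrix.

Condition on the first $i-1$ columns and project on their orthogonal complement, which has dimension $n-i+1$. The projection of $e_1$ has squared length $a_i=1-\sum_{j<i}r_j$. The ratio $r_i/a_i$ is the squared cosine of the angle between the projections of $e_1$ and of column $i$. It is thus noncentral $\operatorname{Beta}(1/2,(n-i)/2)$ with noncentrality $u_ia_i$.

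For $u=0$, this is the stick-breaking construction of the stated Dirichlet law. Multiplying the conditional likelihood ratios gives (2). The last assertion holds because both sides are the likelihood ratio of $B$. ∎

**Proof of Lemma 2.** The function is entire in $r$. If it is affine on an open set, it is affine everywhere. We evaluate it at $r=(x,0,\dots,0)$ and let $x\to\infty$.

For fixed $a,c>0$, the standard asymptotic formula for Kummer's function gives ${}_1F_1(a;c;y)\asymp e^y(1+y)^{a-c}$ uniformly over $y\ge0$. Hence, uniformly in $u$, $\lambda$ and $x\ge0$,
$$f_u(x,0,\dots,0)\asymp e^{|u|(x-1)/2}(1+u_1x)^{(n-1)/2},$$
$$L_\lambda(x)\asymp e^{\lambda(x-1)/2}(1+\lambda x)^{\nu/2}.$$

Let $\lambda_*$ be the largest value of $|u|$ with positive mass. The smaller values and the affine function contribute $o(e^{\lambda_*x/2})$. It follows that
$$\int_{|u|=\lambda_*}(1+u_1x)^{(n-1)/2}\,\pi(du)\asymp x^{\nu/2}.$$
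If $u_1=0$ almost everywhere on $\{|u|=\lambda_*\}$, the left side is constant. Otherwise it has order $x^{(n-1)/2}$. Both cases are impossible, since $b\ge2$ gives $0<\nu<n-1$. ∎

## Appendix B. Proof of Theorem 1

Constants in this appendix depend only on $(b,K,s,\lambda,q)$ and may change between occurrences.

For one block, put $x=nr$, $t=|x|$ and $w=x/t$. Under $H_0$, the variables $t$ and $w$ are independent, and $w$ has the law $\mathcal D=\operatorname{Dirichlet}(1/2,\dots,1/2)$. The density of $t$ converges locally uniformly on $(0,\infty)$ to the $\chi_b^2$ density. Since $b\ge2$, it is also uniformly bounded on any fixed interval $[0,T]$ for large $n$.

For a probability measure $\pi$ on $\{|u|=\lambda\}$, define
$$F_\pi(x)=\int f_u(x/n)\,\pi(du),\qquad \ell(t)=L_\lambda(t/n).$$
Lemma 1 gives $\int F_\pi(tw)\,\mathcal D(dw)=\ell(t)$. Expanding (2),
$$f_u(x/n)=e^{-|u|/2}\exp\Big(\frac1{2n}\sum_{j<i}u_ix_j\Big)\prod_{i=1}^b\ \sum_{a=0}^\infty\frac{(u_ix_i)^a}{(2a)!}\prod_{l=0}^{a-1}\Big(1+\frac{2l-i+1}n\Big).\tag{B.1}$$
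The right side is entire in $(u,x,1/n)$. Therefore, locally uniformly,
$$f_u(x/n)=f_u^{0}(x)+n^{-1}f_u^{1}(x)+O(n^{-2}).\tag{B.2}$$
With $\vartheta_i=x_i\,\partial/\partial x_i$, the coefficients are
$$f_u^0(x)=e^{-|u|/2}\prod_i\cosh\sqrt{u_ix_i},\qquad f_u^1=\Big\{\sum_i\vartheta_i(\vartheta_i-i)+\frac12\sum_{j<i}u_ix_j\Big\}f_u^0 .$$

Let $\omega$ be uniform on the unit sphere of $\mathbb R^b$, so that $(\omega_i^2)_{i\le b}\sim\mathcal D$. Define the entire function $\varphi$ by $\varphi(y^\top y)=\mathbb Ee^{y^\top\omega}$. Its Taylor coefficients are positive, and $\varphi(v)\le e^{\sqrt v}$ for $v\ge0$. Differentiating twice gives
$$\mathbb E\big[\omega_i^2e^{y^\top\omega}\big]=2\varphi'(y^\top y)+4y_i^2\varphi''(y^\top y).\tag{B.3}$$
Let $\pi_0$ be the law of $\lambda w$ with $w\sim\mathcal D$. Then
$$\int f^0_u(x)\,\pi_0(du)=e^{-\lambda/2}\varphi(\lambda t)=\lim_{n\to\infty}\ell(t).$$
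In particular, $F_{\pi_0}(x)-\ell(t)=O(1/n)$ locally uniformly. The next lemma shows that no prior improves this order.

**Lemma B.1.** *Let $b\ge2$, and let $\mathcal T\subset(0,\infty)$ be a compact interval of positive length. Then*
$$\liminf_{n\to\infty}\ n^2\inf_\pi\int_{\mathcal T}\int\{F_\pi(tw)-\ell(t)\}^2\,\mathcal D(dw)\,dt>0 .$$

**Proof.** Suppose that the integral is $o(n^{-2})$ along a subsequence, for priors $\pi_n$. Any weak limit point $\pi$ satisfies $\int f^0_u\,d\pi=\int f^0_u\,d\pi_0$ on an open set, and hence everywhere. Comparing Taylor coefficients shows that $\pi$ and $\pi_0$ have the same moments. Their supports are compact, so $\pi_n\to\pi_0$ weakly.

Define
$$\mathcal Pg(t)=\int(w_1-w_2)\,g(tw)\,\mathcal D(dw).$$
This operator annihilates functions of $t$ alone. By the Cauchy–Schwarz inequality, $n\mathcal PF_{\pi_n}\to0$ in $L^2(\mathcal T)$. For $|u|=\lambda$, identity (B.3) with $y_i=\sqrt{tu_i}$ gives
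$$\mathcal Pf^0_u(t)=4e^{-\lambda/2}(u_1-u_2)\,t\,\varphi''(\lambda t).\tag{B.4}$$

Next let $F^1=\int f^1_u\,d\pi_0$, and let $\sigma$ interchange the first two coordinates. We have
$$f^1_u(x)-f^1_{\sigma u}(\sigma x)=\Big\{\vartheta_1-\vartheta_2+\frac12(u_2x_1-u_1x_2)\Big\}f^0_u(x).$$
The relevant averages are
$$\int\vartheta_if_u^0\,d\pi_0=e^{-\lambda/2}\lambda x_i\varphi'(\lambda t),$$
$$\int u_if_u^0\,d\pi_0=e^{-\lambda/2}\{2\lambda\varphi'(\lambda t)+4\lambda^2x_i\varphi''(\lambda t)\},$$
where the second follows from (B.3). Since $\pi_0$ is invariant under $\sigma$,
$$F^1(x)-F^1(\sigma x)=2e^{-\lambda/2}\lambda(x_1-x_2)\varphi'(\lambda t).$$
Consequently,
$$\mathcal PF^1(t)=e^{-\lambda/2}\lambda\,t\,\varphi'(\lambda t)\int(w_1-w_2)^2\,\mathcal D(dw).\tag{B.5}$$

By (B.2), (B.4) and $\pi_n\to\pi_0$, the function (B.5) is an $L^2(\mathcal T)$ limit of multiples of $t\varphi''(\lambda t)$. It is therefore such a multiple. By analyticity and positivity, $\varphi'(v)=\varphi'(0)e^{cv}$ for some $c>0$. This contradicts $\varphi(v)\le e^{\sqrt v}$. ∎

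**Proof of Theorem 1.** We work in experiment (3), and write $t_k,w^{(k)}$ for the variables of block $k$. Let $\mathcal E$ be the compact set of parameters for which exactly $s$ blocks have $|u^{(k)}|=\lambda$ and the other blocks have $u^{(k)}=0$.

*Step 1: the best Hotelling-based test.* Put
$$G=\binom Ks^{-1}\sum_{\#S=s}\ \prod_{k\in S}\ell(t_k),\qquad \psi_n(c)=cq+\mathbb E_0(G-c)_+ .$$
The function $G$ is strictly increasing in each $t_k$. Its null law is continuous and has an interval as its support. Hence the convex function $\psi_n$ has a unique minimizer $c_n$, the upper $q$-quantile of $G$.

The test $\phi_T=\mathbf 1\{G>c_n\}$ is most powerful among Hotelling-based tests against a uniformly chosen active set $S$. By symmetry, its power is constant on $\mathcal E$. By (1), its power is nondecreasing in each $\Delta_k$. Thus
$$\beta^T=\psi_n(c_n).$$

Define $G_\infty$, $\psi_\infty$ and $c_\infty$ in the same way, using the limit of $\ell$ and independent $\chi_b^2$ variables. Since
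$$\psi_n(c)=1-(1-q)c+\mathbb E_0(c-G)_+,$$
we have $\psi_n\to\psi_\infty$ pointwise. By convexity and uniqueness of $c_\infty$,
$$\psi_n(c_n')-\psi_n(c_n)\to0\quad\Longrightarrow\quad c_n'\to c_\infty .\tag{B.6}$$
In particular, $c_n\to c_\infty$.

*Step 2: a decomposition.* Let $\Pi$ be a prior on $\mathcal E$ that is invariant under permutations of the blocks. Its likelihood ratio is
$$G_\Pi=\int\prod_kf_{u^{(k)}}(r^{(k)})\,d\Pi .$$
Lemma 1 gives $\mathbb E_0[G_\Pi\mid t_1,\dots,t_K]=G$. Therefore
$$cq+\mathbb E_0(G_\Pi-c)_+=\psi_n(c)+R(\Pi,c),\tag{B.7}$$
where
$$R(\Pi,c)=\mathbb E_0\big[(G_\Pi-c)_+\mathbf 1\{G\le c\}+(c-G_\Pi)_+\mathbf 1\{G>c\}\big]\ge0 .$$
By the Neyman–Pearson lemma, the largest average power against $\Pi$ is the minimum of (B.7) over $c\ge0$.

Let $\pi$ be the conditional law of $u^{(1)}$ given an active set $S\ni1$. By symmetry it does not depend on $S$. Averaging over the directions of the other blocks gives
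$$\int(G_\Pi-G)\prod_{k\ge2}\mathcal D(dw^{(k)})=a(t_2,\dots,t_K)\{F_\pi(t_1w^{(1)})-\ell(t_1)\},\tag{B.8}$$
where
$$a(t_2,\dots,t_K)=\binom Ks^{-1}\sum_{\#S=s,\ S\ni1}\ \prod_{k\in S\setminus\{1\}}\ell(t_k)\ \ge\ \frac sK\,e^{-(s-1)\lambda/2}.$$

*Step 3: the upper bound.* Let $\Pi_0$ choose $S$ uniformly and give its blocks independent parameters from $\pi_0$. By (B.7),
$$\beta^*-\beta^T\le R(\Pi_0,c_n).$$

All coefficients in (B.1) are nonnegative, and $(n-i+1)/(2n)\ge1/(b+1)$ for $i\le b$. Hence both $F_{\pi_0}(tw)$ and $\ell(t)$ are at least
$$e^{-\lambda/2}\Big\{1+\frac{\lambda t}{b(b+1)}\Big\}.$$
Also $c_n\le1/q$ by Markov's inequality. There is thus a constant $T$ such that both $G$ and $G_{\Pi_0}$ exceed $c_n$ whenever $\max_kt_k>T$.

On the remaining set, $|G_{\Pi_0}-G|\le C/n$. The integrand defining $R$ vanishes unless $c_n$ lies between $G$ and $G_{\Pi_0}$. It follows that
$$R(\Pi_0,c_n)\le\frac Cn\,P_0\Big(|G-c_n|\le\frac Cn,\ \max_kt_k\le T\Big).$$
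The derivative $\partial G/\partial t_1=a\,\ell'(t_1)$ is bounded below, since $\ell'(t_1)\ge e^{-\lambda/2}\lambda/(2b)$. The density of $t_1$ is uniformly bounded on $[0,T]$ for large $n$. Conditioning on $t_2,\dots,t_K$ shows that the probability is $O(1/n)$. This proves the upper bound.

*Step 4: the lower bound on $\mathcal E$.* Write the maximin power against $\mathcal E$ as $\beta^T+\gamma_n$. The level-$q$ tests form a convex, weak-* compact set. The priors on $\mathcal E$ form a convex, weakly compact set. Average power is bilinear and separately continuous, so the minimax theorem provides a maximin test $\phi_{\mathcal E}$ and a least favourable prior $\Pi$.

By convexity, $\Pi$ can be averaged over permutations of the blocks. By (B.7), there is $c_n'\ge0$ such that
$$\gamma_n=\{\psi_n(c_n')-\psi_n(c_n)\}+R(\Pi,c_n').\tag{B.9}$$
Both terms are nonnegative.

We first show that $\gamma_n>0$ for each $n$. Otherwise $c_n'=c_n$ and $R(\Pi,c_n)=0$. By continuity and strict monotonicity of $G$, we then have $G_\Pi=G=c_n$ at every point of $\{G=c_n\}$ with all $t_k\in(0,n)$.

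Choose $t_0\in(0,n)$ with $G(t_0,\dots,t_0)=c_n$. Because $K\ge2$, every $t_1$ near $t_0$ occurs at such a point, by adjusting $t_K$. Identity (B.8) now gives $F_\pi(x)=\ell(|x|)$ on an open set. This contradicts Lemma 2.

Suppose next that $n^2\gamma_n\to0$ along a subsequence. Then $c_n'\to c_\infty$ by (B.6) and (B.9). Choose $t_0>0$ with $G_\infty(t_0,\dots,t_0)=c_\infty$. Choose a compact interval $\mathcal T\subset(0,\infty)$ around $t_0$ so small that, on $\mathcal T^{K-1}$,
$$G_\infty(t_1,\dots,t_{K-1},t_0/2)<c_\infty<G_\infty(t_1,\dots,t_{K-1},2t_0).$$
For large $n$ and $(t_1,\dots,t_{K-1})\in\mathcal T^{K-1}$, the equation $G=c_n'$ has a unique solution $t_K=t_K^*\in[t_0/2,2t_0]$.

Fix also the directions $w^{(1)},\dots,w^{(K)}$, and let $d$ be the value of $G_\Pi-c_n'$ at $t_K=t_K^*$. By (B.1), $G_\Pi$ is uniformly bounded and is $C$-Lipschitz in $t_K\in[t_0/4,3t_0]$. Enlarge $C$ so that $|d|/C\le t_0/4$.

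Consider the interval of length $|d|/C$ immediately to the left of $t_K^*$ if $d>0$, and immediately to the right if $d<0$. On that interval the integrand defining $R$ is at least $|d|-C|t_K-t_K^*|$. Its integral over $t_K$ is therefore at least $d^2/(2C)$.

The null densities of the $t_k$ are bounded below on these compact intervals for large $n$. Integrate over the remaining variables, apply Jensen's inequality to $w^{(2)},\dots,w^{(K)}$, and use (B.8). This gives
$$\gamma_n\ge R(\Pi,c_n')\ge c\int_{\mathcal T}\int\{F_\pi(tw)-\ell(t)\}^2\,\mathcal D(dw)\,dt,$$
which contradicts Lemma B.1. We conclude that $\inf_{n\ge b+1}n^2\gamma_n>0$.

*Step 5: extension to the whole alternative.* Take a parameter $u=(u^{(1)},\dots,u^{(K)})$ with $\Delta\in\mathcal A(s,\lambda)$. Rescale $s$ blocks having $\Delta_k\ge\lambda$ so that their noncentralities equal $\lambda$, and set the other blocks to zero. This gives a point $u'\in\mathcal E$ at $\ell^1$ distance $\varepsilon=\Lambda-s\lambda$ from $u$.

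Giving the $\theta_{k,i}$ in (A.1) independent random signs does not change the law of the step-down statistics. The entries of the first row are then independent and symmetric. Their squares have laws $\chi^2_{1+2J_{k,i}}$, with $J_{k,i}\sim\operatorname{Poisson}(u_i^{(k)}/2)$. Coupling the Poisson variables bounds the total variation distance between the laws (3) at $u$ and $u'$ by $\varepsilon/2$. Hence
$$\mathbb E_u\phi_{\mathcal E}\ge\beta^T+\gamma_n-\min(\varepsilon,1).\tag{B.10}$$

By (1), the derivative of the power of $\phi_T$ in $\Delta_k$ is half the expected increase in rejection probability when the $k$th Poisson variable is raised by one. Every such increase is nonnegative. When all $K$ Poisson variables are zero, the increase is $\operatorname{Cov}_0(\phi_T,t_k)/b$.

This covariance is positive because $\phi_T$ is symmetric, nondecreasing and not almost surely constant. As $n\to\infty$, it converges to the corresponding covariance for $G_\infty$, which is positive for the same reason. The derivative is therefore bounded below on $[0,\lambda+1]^K$, uniformly in $n$.

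Some block has noncentrality at least $\varepsilon/K$ above its value at $u'$. By monotonicity, there is $c_1>0$ such that
$$\mathbb E_u\phi_T\ge\beta^T+c_1\min(\varepsilon,1).\tag{B.11}$$
By (B.10) and (B.11), the level-$q$ test $(\phi_T+c_1\phi_{\mathcal E})/(1+c_1)$ has power at least
$$\beta^T+\frac{c_1\gamma_n}{1+c_1}$$
throughout $\mathcal A(s,\lambda)$. Step 4 completes the proof. ∎

## Appendix C. Proof of Theorem 2

By (1),
$$\mathbb E_\lambda B=1-\nu\,\mathbb E(n+2J)^{-1}.\tag{C.1}$$
Differentiating a Poisson expectation in $\lambda$ takes half the forward difference in $J$. Thus (C.1) is strictly increasing and strictly concave. For $0\le\lambda\le M$, it follows that
$$\langle\bar h_\lambda,B\rangle\ge(\mathbb E_MB-\mathbb E_0B)/M>0 .$$
Hence $I_T>0$. Conditional expectation given $B$ maps $\mathcal C$ onto $\bar{\mathcal C}$, so $I\ge I_T$.

The minimum-norm property gives $\langle h,h^*\rangle\ge I$ for all $h\in\mathcal C$, and similarly for $\bar{\mathcal C}$. Therefore
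$$\mathbb E_uh^*\ge I|u|,\qquad \mathbb E_u\bar h^*\ge I_T|u|\qquad\text{whenever }|u|\le M.\tag{C.2}$$

We need two facts about dependent blocks. Part (a) below is known. For example, it follows by linearizing the Gaussian Hölder inequality of Chen et al. (2015). We include a direct proof.

**Lemma C.1.** *Let $\xi_1,\dots,\xi_K$ be jointly Gaussian, each standard normal in a fixed dimension, with joint covariance at most $\kappa\,\mathrm{Id}$.*

*(a) For square-integrable $g_k$, we have $\operatorname{Var}\sum_kg_k(\xi_k)\le\kappa\sum_k\operatorname{Var}g_k(\xi_k)$.*

*(b) For a fixed centred square-integrable $g$, put $W=K^{-1/2}\sum_kg(\xi_k)$. The bounded-Lipschitz distance between the law of $W$ and $N(0,\operatorname{Var}W)$ tends to zero, uniformly over the joint covariance.*

**Proof.** Write $\xi_k=A_k\xi$ with $\xi$ standard normal. The matrices $P_k=A_k^\top A_k$ are orthogonal projections, and $\sum_kP_k\preceq\kappa\,\mathrm{Id}$.

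On the $j$th Hermite chaos, $j\ge1$, conditional expectation given $\xi_k$ acts as $P_k^{\otimes j}\preceq P_k\otimes\mathrm{Id}^{\otimes(j-1)}$. Thus $\sum_k\|\mathbb E[F\mid\xi_k]\|^2\le\kappa\|F\|^2$ for every centred $F$. For centred $g_k$ and $F=\sum_kg_k(\xi_k)$,
$$\|F\|^2=\sum_k\langle g_k,\mathbb E[F\mid\xi_k]\rangle\le\Big(\sum_k\|g_k\|^2\Big)^{1/2}\sqrt\kappa\,\|F\|.$$
This proves (a).

For (b), we use Theorem 2.2 of Chatterjee (2009). If $W$ is a $C^2$ function of a standard Gaussian vector, with finite fourth moment and variance $v>0$, then
$$d_{\mathrm{TV}}\{W,N(\mathbb EW,v)\}\le\frac{2\sqrt5}{v}\,\big(\mathbb E\|\nabla W\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2W\|_{\mathrm{op}}^4\big)^{1/4}.$$
If $g$ is smooth with bounded first and second derivatives, then $\|\nabla W\|\le C$ and $\|\nabla^2W\|_{\mathrm{op}}\le C/\sqrt K$. The bounded-Lipschitz distance is then at most $\min\{C/(v\sqrt K),2\sqrt v\}$, which tends to zero uniformly in $v$.

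Such functions are dense in $L^2$. By (a), replacing $g$ by a centred approximation $g'$ changes $W$ in $L^2$, and also its standard deviation, by at most $\sqrt\kappa\,\|g-g'\|$. This proves (b). ∎

If $\Sigma\in\mathcal S_\kappa$, the matrices $\xi_k$ in (A.1) satisfy the hypothesis of Lemma C.1. Let $r_0^{(k)}$ denote the step-down statistic computed from $\xi_k$ alone.

**Lemma C.2.** *Let $g\in L^2(P_0)$ be centred and continuous on the open simplex. Uniformly over $\Sigma\in\mathcal S_\kappa$ and $\Delta\in\mathcal L_K$,*
$$\sum_kg(r^{(k)})=\sum_kg(r^{(k)}_0)+\sum_k\mathbb E_{u^{(k)}}g+o_P(\Lambda).$$

**Proof.** Put $D_k=g(r^{(k)})-g(r_0^{(k)})$. The densities $f_u$ are uniformly bounded for $|u|\le M$, so the variables $D_k^2$ are uniformly integrable. Also $D_k\to0$ almost surely as $\theta_k\to0$. For each $\eta>0$ there is therefore a constant $C_\eta$ with $\mathbb ED_k^2\le\eta+C_\eta\Delta_k$. Lemma C.1(a) gives
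$$\Lambda^{-2}\operatorname{Var}\sum_kD_k\le\kappa\Big(\frac\eta{\rho^2}+\frac{C_\eta}{\rho\sqrt K}\Big).$$
Let $K\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 2.**

*The bound for $\kappa=1$.* Write $h^*=\int h_{\lambda,w}\,d\pi$. For $0<\eta<M$, let $\pi_\eta$ be the image of $\pi$ under $\lambda\mapsto\max(\lambda,\eta)$. Put $h_\eta=\int h_{\lambda,w}\,d\pi_\eta$. Then $h_\eta\to h^*$ uniformly as $\eta\to0$.

Fix $\rho'>\rho$, and draw the block parameters independently as follows. Assign mass
$$\frac{\rho'}{\lambda\sqrt K}\,\pi_\eta(d\lambda,dw)$$
to $u=\lambda w$, and put the remaining mass at zero. This is a probability measure for large $K$. Under this prior, $\mathbb E\Lambda=\rho'\sqrt K$ and $\operatorname{Var}\Lambda\le M\rho'\sqrt K$. Hence $\Delta\in\mathcal L_K$ with probability tending to one.

The likelihood ratio in (3) is
$$\prod_{k=1}^K\big\{1+\rho'K^{-1/2}h_\eta(r^{(k)})\big\}.$$
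Since $h_\eta$ is bounded and centred, its logarithm converges under $H_0$ to $N(-v/2,v)$, where $v=\rho'^2\|h_\eta\|^2$. By the Neyman–Pearson lemma and Le Cam's third lemma, every level-$q$ test has average power at most $1-\Phi(z_q-\sqrt v)+o(1)$. Letting $\eta\to0$ and $\rho'\downarrow\rho$ proves (4).

*The bound for general $\kappa$.* Let $K'=\lfloor K/\kappa\rfloor$ and $\rho'>\rho/\sqrt\kappa$. Start from data with $K'$ independent blocks. Make $\kappa$ copies of each block, append $K-\kappa K'$ zero blocks, and add independent $N_p(0,\eta\,\mathrm{Id})$ noise to every observation.

A positive semidefinite matrix with $\kappa\times\kappa$ blocks is at most $\kappa$ times its block diagonal. The new covariance therefore belongs to $\mathcal S_\kappa$. Each copy of block $k$ has noncentrality
$$\delta_k^\top(\Sigma_{kk}+\eta\,\mathrm{Id})^{-1}\delta_k\ \uparrow\ \Delta_k\qquad(\eta\downarrow0).$$
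For large $K$ we have $\kappa\rho'\sqrt{K'}>\rho\sqrt K$. Each original alternative with $\Lambda\ge\rho'\sqrt{K'}$ and $\max_k\Delta_k\le M$ is thus mapped into $\mathcal L_K$ for all sufficiently small $\eta$.

Composing a level-$q$ test over $\mathcal S_\kappa$ with this randomization gives a level-$q$ test for $K'$ independent blocks. Take a weak-* limit along a sequence $\eta\downarrow0$. At each of the original alternatives just described, the limit test has power at least the worst-case power of the given test. The case $\kappa=1$ now yields
$$\limsup_{K\to\infty}\beta^*_\kappa(\mathcal L_K)\le1-\Phi(z_q-\rho'\sqrt I).$$
Let $\rho'\downarrow\rho/\sqrt\kappa$.

*Attainment.* By Lemma C.1, along any sequence of covariances in $\mathcal S_\kappa$, every subsequential limit law of $K^{-1/2}\sum_kh^*(r_0^{(k)})$ is $N(0,v)$ with $v\le\kappa I$. If $\kappa=1$, then $v=I$. This proves the assertion about size when $\kappa=1$ or $z_q>0$.

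By Lemma C.2 and (C.2), uniformly over the alternative,
$$K^{-1/2}\sum_kh^*(r^{(k)})\ge K^{-1/2}\sum_kh^*(r_0^{(k)})+I\rho-o_P(1).$$
Along a subsequence with limiting variance $v$, the lower limit of the power is thus at least
$$P\big\{N(0,v)>z_q\sqrt{\kappa I}-I\rho\big\}.$$
For $\kappa=1$, this is the right side of (4). If $z_q<\rho\sqrt{I/\kappa}$, the threshold is negative, so the probability is smallest at $v=\kappa I$ and the same lower bound holds.

Finally, multiplying the test by $q/\max(q,\text{size})$ gives level $q$ and changes its power by $o(1)$. Together with (4), this proves both limits. ∎

## Appendix D. Proof of Theorem 3

**Proof of (i).** The proof of Theorem 2 for $\kappa=1$ applies to the experiment $(B_1,\dots,B_K)$, with $L_\lambda$, $\bar h^*$ and $I_T$ in place of $f_u$, $h^*$ and $I$. This gives the limit of $\beta^T$.

For BILT, (1) gives $\mathbb E_\lambda U-\mathbb E_0U=m(\lambda)$ and
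$$m'(\lambda)=N\,\mathbb E(n+2J)^{-1}.\tag{D.1}$$
Thus $m$ is concave and $m(0)=0$. On $\mathcal L_K$ it follows that
$$\sum_km(\Delta_k)\ge\Lambda\,m(M)/M .$$
Equality holds when $\lceil\rho\sqrt K/M\rceil$ blocks have noncentrality $M$ and the rest have noncentrality zero. Apply Lemma C.2 with $g=U-\mathbb E_0U$, and the central limit theorem to the null sum. This gives the stated worst-case power.

**Proof of (ii).** Let $\bar\pi$ be any probability measure on $[0,M]$ with $\bar h^*=\int\bar h_\lambda\,d\bar\pi$. With the integrand extended continuously at zero,
$$\langle\bar h^*,U-\mathbb E_0U\rangle=\int\frac{m(\lambda)}\lambda\,d\bar\pi\ge\frac{m(M)}M .$$
The Cauchy–Schwarz inequality is strict here, because $\bar h^*$ is bounded and nonzero whereas $U$ is unbounded. Hence $m(M)/M<\tau\sqrt{I_T}$, which is $I_{\mathrm{BILT}}<I_T$. If $b=1$, then $\mathcal C=\bar{\mathcal C}$ and $I_T=I$.

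We next show that every such $\bar\pi$ has finite support and is not concentrated at zero. Consider
$$H(\lambda)=\langle\bar h_\lambda,\bar h^*\rangle-I_T=\lambda^{-1}\mathbb E_\lambda\bar h^*-I_T .$$
This function extends to an entire function of $\lambda$. It is nonnegative on $[0,M]$ by (C.2), and its integral against $\bar\pi$ is zero. Since $\bar h^*$ is bounded, $H(\lambda)\to-I_T<0$ as $\lambda\to\infty$. Therefore $H$ has only finitely many zeros in $[0,M]$, and they carry $\bar\pi$.

If $\bar\pi$ were concentrated at zero, then $\bar h^*=\bar h_0=(nB/b-1)/2$ and $H(0)=0$. Strict concavity of (C.1) would give $H(\lambda)<0$ for $\lambda>0$, a contradiction.

Now let $b\ge2$ and suppose that $I=I_T$. Write $h^*=\int h_{\lambda,w}\,d\pi$, and let $\bar\pi$ be the $\lambda$-marginal of $\pi$. Then
$$I=\|h^*\|^2\ge\|\mathbb E_0[h^*\mid B]\|^2=\Big\|\int\bar h_\lambda\,d\bar\pi\Big\|^2\ge I_T .$$
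Both inequalities must be equalities, so $h^*=\int\bar h_\lambda\,d\bar\pi=\bar h^*$. By the preceding paragraphs, $\bar\pi$ has finite support and at least one positive atom. By continuity, on the whole simplex,
$$\int_{\lambda>0}\frac{f_{\lambda w}(r)-L_\lambda(|r|)}{\lambda}\,d\pi=-\int_{\lambda=0}\{h_{0,w}(r)-\bar h_0(|r|)\}\,d\pi .$$
The right side is affine in $r$, because (2) gives
$$h_{0,w}(r)=\frac12\Big[-1+\sum_{j=1}^b\Big\{(n-j+1)w_j+\sum_{i>j}w_i\Big\}r_j\Big].$$
This contradicts Lemma 2. Hence $I_T<I$.

**Proof of (iii).** As in the local minimax argument of Giri and Kiefer (1964), take $w_j$ proportional to $1/\{(n-j)(n-j+1)\}$. The coefficients of $r_j$ and $r_{j+1}$ in $2h_{0,w}$ differ by
$$(n-j+1)w_j-(n-j-1)w_{j+1}=0 .$$
Thus $h_{0,w}$ is a function of $B$ and equals its conditional expectation $\bar h_0$. It follows that
$$I\le\|\bar h_0\|^2=\frac{n^2}{4b^2}\operatorname{Var}_0B=\frac\nu{2b(n+2)} .$$

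For $\nu\ge5$, let $Q=(\nu-2)B/(1-B)-b$. The moments of the $F$ distribution give
$$\mathbb E_\lambda Q=\lambda,\qquad \|Q\|^2=\frac{2b(n-2)}{\nu-4}.$$
Hence $\langle\bar h^*,Q\rangle=1$ and $I_T\ge\|Q\|^{-2}$. This proves (6).

Jensen's inequality, applied to (D.1) and to the concave function $\Psi$, gives
$$N\log(1+M/n)\le m(M)\le N\{\Psi((n+M)/2)-\Psi(n/2)\}.\tag{D.2}$$
For fixed $N$ we therefore have $m(M)\sim N\log M$. Together with (6), this shows that $I/I_{\mathrm{BILT}}\asymp(M/\log M)^2$.

Finally, fix $b$ and $M$. Equation (D.1) and the expansion $\Psi'(y)=y^{-1}+y^{-2}/2+y^{-3}/6+O(y^{-5})$ give
$$\frac{m(M)}M=\frac Nn\Big\{1-\frac M{2n}+O(n^{-2})\Big\},\qquad \tau^2=\frac{2bN^2}{\nu n}\Big\{1+\frac2n+O(n^{-2})\Big\}.$$
Consequently,
$$I_{\mathrm{BILT}}=\frac\nu{2b(n+2)}\Big\{1-\frac Mn+O(n^{-2})\Big\}.$$
By (6), $I=\nu\{1+O(n^{-2})\}/\{2b(n+2)\}$. Taking the ratio proves the last assertion. ∎
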